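# Parameters, context, and emergence: Exactly how large must a model be to predict an unstable linear system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can a sequence model be if its prediction error is to stay bounded on a non-ergodic linear system? Ziemann, Matni and Pappas gave a lower bound for memoryless linear predictors: the sum of the squared multiplicities of the unstable eigenvalues. We find the exact threshold, for every context length and without assuming linearity. With $u$ unstable modes, $p$ outputs and context length $h$, it equals $((p+1)u-ph+\kappa)_+$, where $\kappa\in\{0,1\}$ is an explicit parity correction. The lower bound holds for every architecture definable in an o-minimal structure, including multilayer perceptrons and transformers. Linear filters attain it when $h\le u$, and an in-context least squares rule attains it when $h>u$. The formula holds near every non-ergodic fully observed system. It also holds near almost every non-ergodic system with hidden state, provided $ph\ge u$.

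## 1 Introduction

Large language models acquire some abilities abruptly as they grow (Wei et al., 2022). Ziemann, Matni and Pappas (2024), henceforth ZMP, proposed that a lack of ergodicity can produce such transitions, and tested the idea on linear dynamical systems.

Call an eigenvalue *unstable* if its modulus is at least one. The main theorem of ZMP concerns a fully observed system whose unstable eigenvalues have algebraic multiplicities $m_1,m_2,\dots$. It states that a memoryless linear predictor with fewer than $\sum_i m_i^2$ parameters has diverging risk on some arbitrarily small perturbation of the system. This shows that a transition exists, but does not locate it. It also leaves open whether a nonlinear model or a longer context can avoid it. We resolve both points.

**Assumption 1.1.** The tokens $Y_t\in\mathbb R^p$ are generated by
$$X_{t+1}=AX_t+W_{t+1},\qquad X_1=W_1,\qquad Y_t=CX_t+V_t,$$
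where $X_t\in\mathbb R^n$. The noises are independent centered Gaussians, and $W_2,W_3,\dots$ have a common covariance $\Sigma_W\succ0$. Either the system is *fully observed* ($p=n$, $C=I$, $V_t=0$), or it has a *hidden state* and the $V_t$ have a common covariance $\Sigma_V\succ0$.

Neighborhoods and Lebesgue measure refer to $A$ in the first case and to $(A,C)$ in the second.

Counting parameters requires some regularity, since even a smooth curve can be dense in the space of matrices. We fix an arbitrary o-minimal expansion of the real field and use the following notion.

**Definition 1.1.** A *tame class* with $d$ parameters and context $h\ge1$ predicts $Y_t$ by $f(\theta,\tau_t,Y_{t-h:t-1})$. Here $f$ is definable, $\theta$ ranges over a nonempty definable set $\mathsf M$ of dimension at most $d$, and $(\tau_t)$ is any fixed sequence of vectors, such as a positional encoding.

We assume neither continuity of $f$ nor boundedness of $\mathsf M$. Semialgebraic maps are always definable. Standard networks of fixed size, including transformers, are definable in a suitable structure (Kratsios et al., 2026). We use closure under first-order constructions and four standard facts (van den Dries, 1998; Laskowski, 1992):

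- **(O1)** Definable sets and maps admit finite $C^1$ cell decompositions.
- **(O2)** The sets in a definable family have a uniformly bounded number of connected components.
- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** A definable family of sets has finite VC dimension.

Following ZMP, we measure performance by
$$r_t(\theta)=\mathbf E\,\big|\mathbf E[Y_t\mid Y_{1:t-1}]-f(\theta,\tau_t,Y_{t-h:t-1})\big|^2,\qquad \ell_T=\inf_{\theta\in\mathsf M}\sum_{t=h+1}^T r_t(\theta).$$
A class *diverges* at a system if $T^{-1}\ell_T\to\infty$. It is *stable* there if $\sup_t r_t(\theta)<\infty$ for some $\theta$. Our question is the following.

> **Q:** *Given a system and a context length, what is the least number of parameters of a tame class that is stable at all nearby systems?*

## 2 Contribution

Let the nominal matrix $A_\star$ have $u\ge1$ unstable eigenvalues, counted with multiplicity. Put $\kappa_\star=1$ if $ph$ is odd and no real unstable eigenvalue has odd algebraic multiplicity. Otherwise put $\kappa_\star=0$. Define
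$$d_\star=\big((p+1)u-ph+\kappa_\star\big)_+.\tag{2.1}$$

**Theorem (Informal version of Theorems 3.1 and 4.1).** *For every fully observed system, the answer to* **Q** *is $d_\star$. For almost every system with hidden state, the answer is $d_\star$ if $ph\ge u$, and no number of parameters suffices if $ph<u$.*

Up to parity, each unstable mode costs $p+1$ real numbers, and each scalar of context replaces one parameter. ZMP also consider an adversary who may only change the basis. We find the exact answer to that problem as well.

**Theorem (Informal version of Theorem 4.2).** *In a fully observed system, the threshold for linear filters is $\max(d_\star,u)$. For memoryless linear predictors under changes of basis, the threshold is an explicit function of the Jordan structure.*

The table gives the thresholds for the example in Figure 1 of ZMP, where $n=7$ and the unstable part is a Jordan block of size four.

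| Setting | Lower bound of ZMP | Exact threshold |
|---|---|---|
| Small perturbations, $h=1$ | 16 (linear classes) | 26 |
| Small perturbations, $h=2,3,4$ | none | 18, 12, 4 |
| Small perturbations, $h\ge5$ | none | 0 (4 for linear classes) |
| Change of basis, $h=1$, linear classes | 12 | 21 |

**Remark 2.1.** Theorem 4.1 of ZMP asserts that filters of fixed length diverge on a noisily observed random walk. This cannot hold as stated, because the predictor $Y_{t-1}$ has error $W_t+V_t-V_{t-1}$. Our proofs do not rely on any result of that paper.

## 3 The Exact Threshold in Fully Observed Systems

**Theorem 3.1.** *Consider a fully observed system $A_\star$ with $u\ge1$ unstable eigenvalues. Fix $h\ge1$, and define $d_\star$ by (2.1) with $p=n$.*

1. *Take any tame class with context $h$ and $d<d_\star$ parameters. Every neighborhood of $A_\star$ contains a set of positive measure on which $\inf_\theta r_t(\theta)\to\infty$. In particular, the class diverges on this set.*
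2. *Some semialgebraic class with context $h$ and $d_\star$ parameters is stable at every matrix in a neighborhood of $A_\star$. If $h\le u$, it consists of linear filters. If $h>u$, then $d_\star=0$.*

For $h=1$, the case treated by ZMP, the threshold is
$$d_\star=u^2+(u-1)(n-u)+\kappa_\star\ \ge\ u^2\ \ge\ \sum_i m_i^2 .$$
With $n$ distinct unstable eigenvalues, their bound is $n$ and the threshold is $n^2$. The stable directions also matter: $u^2$ parameters never suffice when $1<u<n$. Part 1 holds even if the learner may retune $\theta$ at every step.

We prove the lower bound for both kinds of system at once, and begin with some notation.

**Windows.** Suppose that $\mathbb R^n=E\oplus E_s$ is an $A$-invariant splitting, with $\dim E=u$ and with $A|_{E_s}$ of spectral radius below one. Let $\Lambda$ and $H$ be the matrices of $A|_E$ and $C|_E$ in a basis of $E$. We call $(H,\Lambda)$ a *pair* of the system. Let $O_l$ stack $H,H\Lambda,\dots,H\Lambda^{l-1}$. Put $\kappa(\Lambda)=1$ if $ph$ is odd and $\Lambda$ has no real eigenvalue, and $\kappa(\Lambda)=0$ otherwise.

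Let $\xi_t$ be the $E$-coordinate of $AX_{t-h-1}$. For $t\ge h+2$,
$$Y_{t-h:t}=O_{h+1}\xi_t+Z_t,\qquad Z_t=Z_t'+Z_t''.\tag{3.1}$$
Here $Z_t'$ is the free response of the $E_s$-component of $AX_{t-h-1}$, and is bounded in $L^2$. The term $Z_t''$ collects the noise entering during the window. It is independent of $(\xi_t,Z_t')$ and has a fixed positive definite covariance. The first $h$ blocks of a window are its *context*.

A filter $F\in\mathbb R^{p\times ph}$ is *exact* for the pair if $FO_h=H\Lambda^h$. By (3.1), an exact filter has bounded mean square error. The Cayley–Hamilton theorem gives an exact filter of length $u$, so the optimal prediction error is bounded. Hence, uniformly in $\theta$,
$$r_t(\theta)=\mathbf E\,|Y_t-f(\theta,\tau_t,Y_{t-h:t-1})|^2-O(1).\tag{3.2}$$

**Signatures.** Call a system *regular* if no eigenvalue lies on the unit circle, the unstable eigenvalues are simple, and $Cw$ has nonzero first coordinate for each of their eigenvectors $w$. Regular systems form an open set of full measure. For them we take $E$ to be the unstable subspace.

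List the unstable eigenvalues with nonnegative imaginary part as $\lambda_i$. Let $\mathbb K_i=\mathbb R$ if $\lambda_i$ is real and $\mathbb K_i=\mathbb C$ otherwise. Scale the eigenvectors $w_i$ so that $v_i=Cw_i$ has first coordinate one.

The *signature* $s=(\lambda_i,v_i)_i$ lies in a real affine space of dimension $pu$, whose tangent space we denote by $\mathbb T$. Locally, the map from systems to signatures is a submersion, since the $\lambda_i$ and $v_i$ can be varied freely with the stable part held fixed.

Identify $E$ with $\mathbb X=\prod_i\mathbb K_i$. The noiseless outputs are
$$y_l(s,\xi)=\operatorname{Re}\sum_i\lambda_i^lv_i\xi_i,$$
and we write $y=(y_0,\dots,y_h)$. Let $x=(\delta,e)\in\mathbb T\times\mathbb X$, with $\delta=(\dot\lambda_i,\dot v_i)_i$. The derivative of $y_l$ at $(s,\zeta)$ is
$$j_l(s,\zeta)x=\operatorname{Re}\sum_i\Big[\lambda_i^l(v_ie_i+\dot v_i\zeta_i)+l\lambda_i^{l-1}\dot\lambda_iv_i\zeta_i\Big].\tag{3.3}$$
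Let $J_l$ stack $j_0,\dots,j_{l-1}$. For a subspace $U\subset\mathbb T$ and $D\in(0,\infty]$, define
$$\alpha_D(s,U,\zeta)=\sup\big\{|j_hx|:\ x\in U\times\mathbb X,\ |x|<D,\ |J_hx|<1\big\}.\tag{3.4}$$
This measures how far the next token can move while the change in the context stays hidden by noise.

**Proposition 3.1.** *Fix a tame class, $u\ge1$ and $\kappa\in\{0,1\}$. Suppose that $ph<u$ or $d<(p+1)u-ph+\kappa$. Then $\inf_\theta r_t(\theta)\to\infty$ at almost every regular system with $u$ unstable eigenvalues and $\kappa(\Lambda)=\kappa$.*

*Proof.* Put $k=(pu-d)_+$, so that $k+u>ph-\kappa$. Fix a closed cube $\Omega$ of signatures and $R\in\mathbb N$. Let $\omega$ be the volume of the unit ball of $\mathbb R^{p(h+1)}$, and put $c_1=2^{-k-u-3}\omega$.

By Lemma A.1, there is a finite $D$ such that
$$c_1\int_{|\zeta|\le1}(\alpha_D(s,U,\zeta)-1)_+^2\,d\zeta>R+2\tag{3.5}$$
for all $s\in\Omega$ and all $U$ of dimension $k$. Let $M<\infty$ bound $\alpha_D$ on this range.

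*Step 1: a definable substitute for the risk.* A *scale* $S=(S_i)$ is a tuple of positive numbers. It acts on $\mathbb X$ and $\mathbb T$ by multiplying block $i$ by $S_i$. Write $\rho=\min_iS_i$, and set
$$\psi_{\theta,\tau}(y)=\int_{|z|\le3}\min\big\{M,\ |y_h+z_h-f(\theta,\tau,(y+z)_{0:h-1})|\big\}^2dz,$$
$$\Phi(\theta,\tau,s,S)=\int_{|\zeta|\le2}\psi_{\theta,\tau}(y(s,S\zeta))\,d\zeta .$$

The value $\Phi$ is the volume under the graph of the integrand in $(\zeta,z)$. These regions form a definable family inside a fixed box. By (O4) and the uniform law of large numbers of Vapnik and Chervonenkis (1971), counting the points of one fixed finite sample approximates all their volumes to within one. The rescaled count is a definable function $\widehat\Phi$ with $|\widehat\Phi-\Phi|\le1$. This device is due to Karpinski and Macintyre (1997).

Let $G_{\tau,S}$ be the set of $s\in\Omega$ for which some $\theta$ has $\widehat\Phi\le R+1$. By (O3), there is a definable family of maps $\vartheta_{\tau,S}:G_{\tau,S}\to\mathsf M$ selecting such a $\theta$. Therefore
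$$\Phi(\vartheta_{\tau,S}(s),\tau,s,S)\le R+2\ \text{ on }G_{\tau,S},\qquad \inf_\theta\Phi\ge R\ \text{ on }\Omega\setminus G_{\tau,S}.\tag{3.6}$$

*Step 2: the sets $G_{\tau,S}$ are small.* We claim that there are $K$ and $\rho_0$ such that
$$\operatorname{vol}G_{\tau,S}\le K/\rho\qquad\text{for all }\tau\text{ and all }S\text{ with }\rho\ge\rho_0.\tag{3.7}$$

Let $K$ be given by Lemma A.2, for a tolerance $\eta\le1$ chosen below, and suppose that (3.7) fails. The lemma gives $s_0\in\Omega$, a subspace $U$ of dimension $k$, and points $s(\delta)\in G_{\tau,S}$ for $\delta\in U$ with $|\delta|\le2D$. These points share one selected parameter $\theta$, and satisfy $|S(s(\delta)-s_0)-\delta|\le\eta$. Write $\psi=\psi_{\theta,\tau}$.

Let $x=(\delta,e)\in U\times\mathbb X$ with $|x|\le2D$, and let $|\zeta|\le1$. Taylor's formula, applied to each mode separately, gives
$$y^{x,\zeta}:=y(s(\delta),S\zeta+e)=y(s_0,S\zeta)+J_{h+1}(s_0,\zeta)x+O(\eta+1/\rho).$$
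The implied constant depends only on $\Omega$, $D$ and $h$. Choose $\eta$ and $\rho_0\ge\max(1,2D)$ so that the remainder has norm at most $1/2$.

We now use Le Cam's two-point argument. Fix $\zeta$ and a vector $x'$ feasible in (3.4), and put $a=(|j_hx'|-1)_+\le M$. If $|x|\le D$, the contexts of $y^{x,\zeta}$ and $y^{x+x',\zeta}$ are at most $2$ apart, and their last blocks are at least $a$ apart.

Add any $z$ with $|z|\le1$ to the first window. To the second, add $z$ together with the difference of the two contexts; this perturbation has norm at most $3$. The perturbed contexts coincide, so one of the two prediction errors is at least $a/2$. Integrating over $z$ gives
$$\psi(y^{x,\zeta})+\psi(y^{x+x',\zeta})\ge\omega a^2/4 .$$

Integrate over $|x|\le D$ and take the supremum over $x'$. It follows that the average of $\psi(y^{x,\zeta})$ over $|x|\le2D$ is at least $c_1(\alpha_D(s_0,U,\zeta)-1)_+^2$. On the other hand, $|S^{-1}e|\le1$, so for each $x$ we have
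$$\int_{|\zeta|\le1}\psi(y^{x,\zeta})\,d\zeta\le\Phi(\theta,\tau,s(\delta),S)\le R+2.$$
By Fubini's theorem this contradicts (3.5), and (3.7) follows.

*Step 3: return to the risk.* Define $S_t(s)_i=2^{\lfloor t\log_2|\lambda_i|\rfloor}$. As $s$ ranges over $\Omega$, this scale takes $O(t^u)$ values. Each has $\rho\ge b^t/2$ for a fixed $b>1$. By (3.6), (3.7) and the Borel–Cantelli lemma, almost every $s\in\Omega$ satisfies $\inf_\theta\Phi(\theta,\tau_t,s,S_t(s))\ge R$ for all large $t$.

Take all $R\in\mathbb N$ and countably many cubes. The infimum then tends to infinity for almost every signature, and hence for almost every system.

Fix such a system. If $\widetilde W_l$ is the $E$-coordinate of $W_l$, then
$$\xi_t=\Lambda^{t-h}\sum_{l=1}^{t-h-1}\Lambda^{-l}\widetilde W_l.$$
The covariance of the sum has a positive definite limit, and $S_t^{-1}\Lambda^{t-h}$ is bounded together with its inverse. Moreover, $Z_t$ is bounded in $L^2$, and its conditional covariance given $\xi_t$ dominates the covariance of $Z_t''$.

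Thus, for large $t$, the centered Gaussian vector $(S_t^{-1}\xi_t,Z_t)$ has covariance bounded above and below. Its density on $\{|\zeta|\le2,\ |z|\le3\}$ is at least some $c>0$ independent of $t$. By (3.1) and (3.2),
$$\inf_\theta r_t(\theta)\ge c\,\inf_\theta\Phi(\theta,\tau_t,s,S_t(s))-O(1)\to\infty.\qquad\blacksquare$$

*Proof of Theorem 3.1.* For part 1, multiply $A_\star$ by $1+\varepsilon$ with $\varepsilon>0$ small. This moves the unstable eigenvalues outside the closed unit disc and leaves the others inside the open disc.

If $\kappa_\star=1$, order a real Schur form so that the real unstable eigenvalues occur in $2\times2$ diagonal blocks, each with a double eigenvalue. An arbitrarily small change of each block makes its eigenvalues nonreal. So every neighborhood of $A_\star$ contains a nonempty open set of regular systems with $u$ unstable eigenvalues and $\kappa(\Lambda)\ge\kappa_\star$. Now apply Proposition 3.1.

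For part 2, let $A$ be near $A_\star$. Let $E$ be the spectral subspace of the $u$ eigenvalues close to the unstable eigenvalues of $A_\star$. Then $H$ is injective. Also $\kappa(\Lambda)\le\kappa_\star$, since a self-conjugate cluster of odd size contains a real eigenvalue. Let $\chi$ be the characteristic polynomial of $\Lambda$.

Suppose first that $h>u$. Then $d_\star\le(u-n+\kappa_\star)_+=0$, because $\kappa_\star=1$ forces $u$ to be even and $n$ to be odd. Lemma A.4 with $q_1=1$ gives the required class.

Now let $h\le u$. We use the *paddings* defined before Lemma A.3. By that lemma, pairs with a padding of size $nh-u-\kappa(\Lambda)$ have exact filters in a semialgebraic family of dimension at most $(n+1)u-nh+\kappa(\Lambda)$. We construct such paddings in two base cases.

*Case (a): $h=1$.* If $\Lambda$ has a real eigenvalue, attach to it a basis of a complement of $\operatorname{range}H$. Otherwise $n-u-\kappa(\Lambda)$ is even. Take that many vectors independent modulo $\operatorname{range}H$, combine them in pairs as real and imaginary parts, and attach the resulting vectors to a nonreal eigenvalue.

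*Case (b): $h=2$, and $\Lambda$ has a nonreal eigenvalue $\mu$.* Let $Q=\operatorname{range}O_2\subset\mathbb R^{2n}$. If $u$ is odd, choose a real eigenvalue $\nu$ and a vector $\xi$ with $\Lambda\xi\ne\nu\xi$. Then $(H\xi,\nu H\xi)\notin Q$. Attach $H\xi$ to $\nu$ and enlarge $Q$ accordingly. In either case, $Q$ now has even codimension.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$ by $w\mapsto(\operatorname{Re}w,\operatorname{Re}\mu w)$. If $Q\neq\mathbb C^n$, take complex linear forms $\phi_1,\phi_2$ whose real parts are independent and vanish on $Q$. There is a $w$ for which $\phi_1(w)$ and $\phi_2(w)$ are independent over $\mathbb R$. Indeed, either we can prescribe the values $1$ and $\mathrm i$, or $\phi_2$ is a nonreal multiple of $\phi_1$. For this $w$ we have $\mathbb Cw\cap Q=0$. Attach $w$ to $\mu$, enlarge $Q$, and repeat. The final padding has size $2n-u$.

*Reduction to the base cases.* Factor $\chi=q\chi'$ into real monic polynomials with $\deg q=h-h'$, as follows.

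- If $h$ is odd, take $h'=1$, and leave a real root in $\chi'$ if $\chi$ has one.
- If $h$ is even and all roots are real, take $h'=1$.
- If $h$ is even and some root is nonreal, take $h'=2$, and leave that root in $\chi'$.

These choices are possible because a real polynomial has real factors of every even degree up to its own.

An ordered real Schur form gives a $\Lambda$-invariant subspace $E'$ with characteristic polynomial $\chi'$. By Cayley–Hamilton on the quotient, $q(\Lambda)$ maps into $E'$. The restricted pair, with context $h'$, falls under (a) or (b) and has the same parity correction $\kappa(\Lambda)$.

Represent a filter $F'$ of length $h'$ by $P'(\sigma)=\sigma^{h'}I-\sum_{l<h'}F'_l\sigma^l$, where $\sigma$ is the forward shift. It is exact precisely when $P'$ annihilates the noiseless trajectories. If $P'$ is exact for the restricted pair, then $P'q$ is exact for $(H,\Lambda)$.

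Let $q$ range over all real monic polynomials of degree $h-h'$. The resulting family has dimension at most
$$(h-h')+(n+1)(u-h+h')-nh'+\kappa(\Lambda)=(n+1)u-nh+\kappa(\Lambda)\le d_\star.$$
The union of these families over the finitely many cases is the required class. $\blacksquare$

## 4 Hidden States and the Role of Nonlinearity

When the state is hidden, a short context may not reveal the unstable modes even if the system is known. For generic systems, this is the only new obstruction.

**Theorem 4.1.** *Fix $n,p,h$. The following holds for all $(A_\star,C_\star)$ in an open set of full measure, whenever $A_\star$ has $u\ge1$ unstable eigenvalues.*

1. *If $ph<u$ or $d<d_\star$, every tame class with context $h$ and $d$ parameters diverges at almost every nearby system.*
2. *If $ph\ge u$, some semialgebraic class with context $h$ and $d_\star$ parameters is stable at every nearby system. For $h\le u$, it consists of linear filters.*

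For example, take a scalar output and at least one real unstable mode. No tame class succeeds for $h<u$. The threshold is $2u-h$ for $u\le h\le2u$, and zero thereafter.

*Proof.* We restrict to regular systems, for which $\kappa(\Lambda)$ is locally constant and equals $\kappa_\star$. Part 1 is then Proposition 3.1.

For part 2 we need a rank observation. Consider a matrix with columns $(w,\lambda w,\dots,\lambda^{g-1}w)$, where $w\in\mathbb C^p$. Suppose that there are at most $p$ columns for each distinct $\lambda$, and at most $pg$ columns in all.

Group the columns by $\lambda$ and assign the standard basis vectors to them cyclically. Each basis vector is used at most $g$ times, always with distinct values of $\lambda$. The Vandermonde determinant then gives full column rank. Hence some maximal minor is a nonzero polynomial in the $\lambda$'s and $w$'s. It remains nonzero almost everywhere when some variables are required to be real and the others to occur in conjugate pairs.

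Suppose that $h\le u$, and put $m=ph-u-\kappa_\star$. Then $0\le m\le(p-1)u$, and $m$ is even if no mode is real. We can therefore choose $k_i\in\{0,\dots,p-1\}$ with $\sum_ik_i\dim_{\mathbb R}\mathbb K_i=m$.

Attach $k_i$ vectors to $\lambda_i$. After complexification, the context part of (A.1) has the form just considered, with $g=h$. Its rank is unaffected by rescaling the $v_i$. So an open, full-measure set of signatures admits a padding of size $m$. Lemma A.3 gives a class of dimension at most $pu-m=d_\star$.

Suppose that $h>u$. Choose a self-conjugate set of $\min\{u,\ p(h-u)-\kappa_\star\}$ unstable eigenvalues. This is possible because that number is even when no mode is real. Let $q_2$ be the monic polynomial with these roots. By the observation with $g=h-u$, the matrix $O_{h-u}$ is injective on $\ker q_2(\Lambda)$ for an open, full-measure set of signatures. Lemma A.4 applies with $u-\deg q_2=d_\star$ parameters. $\blacksquare$

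To isolate the benefit of nonlinearity, we return to fully observed systems and consider only linear filters. Say that a set $\mathcal F$ of filters has *size at most $d$* if its closure has Hausdorff dimension at most $d$. This covers definable sets of dimension $d$. It also covers the smooth parametrizations of ZMP whenever their image is closed.

Let $\Lambda_\star$ be the unstable part of $A_\star$, and let $c_\star$ be the dimension of the space of real matrices commuting with it. Let $g_{\mathbb R}$ and $g_{\mathbb C}$ be the largest geometric multiplicities of its real and nonreal eigenvalues, taken to be zero if there are none. Put
$$\gamma=\max\{a\,g_{\mathbb R}+2b\,g_{\mathbb C}:\ a,b\in\mathbb Z_{\ge0},\ a+2b=n-u\},\qquad d_\circ=nu-c_\star-\gamma .$$

**Theorem 4.2.** *Let $A_\star$ be as in Theorem 3.1, and let $\mathcal F\subset\mathbb R^{n\times nh}$ have size at most $d$.*

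1. *If $d<\max(d_\star,u)$, then $\mathcal F$ diverges on a subset of positive measure of every neighborhood of $A_\star$.*
2. *If $h=1$ and $d<d_\circ$, then $\mathcal F$ diverges at $PA_\star P^{-1}$ for almost every invertible $P$.*

*Both thresholds are attained by semialgebraic sets of filters. The first set is stable on a whole neighborhood, and the second on the whole conjugacy class.*

Nonlinearity therefore saves nothing for $h\le u$, and saves all $u$ remaining parameters at $h=u+1$.

If each unstable eigenvalue has a single Jordan block, then $c_\star=u$ and $d_\circ\ge n(u-1)$. This improves the bound $\sum_im_i(m_i-1)$ in the second part of the main theorem of ZMP. Their proof uses the single-block structure, and some such restriction is needed: the conjugacy class of $2I$ is a point.

*Proof.* Take $E$ to be the unstable subspace. We first show that if $\mathcal F$ does not diverge, then its closure contains an exact filter.

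There are times $t\to\infty$ and filters $F^{(t)}\in\mathcal F$ with bounded mean square error at time $t$. The independent term $Z''_t$ in (3.1) forces the $F^{(t)}$ to be bounded. Hence $(H\Lambda^h-F^{(t)}O_h)\xi_t$ is bounded in $L^2$.

All eigenvalues of $\Lambda$ are unstable, so $\sum_l|(\Lambda^\top)^la|^2=\infty$ for each unit vector $a$. The divergence is uniform in $a$, by monotonicity and compactness. Thus the least eigenvalue of $\operatorname{Cov}\xi_t$ tends to infinity, and every limit point of the $F^{(t)}$ is exact.

For part 1, use the open set of regular systems from the proof of Theorem 3.1. A filter is exact precisely when its matrix polynomial satisfies $P_F(\lambda_i)v_i=0$ for all $i$. Since $\det P_F$ has degree $nh$, only finitely many $\lambda_i$ are possible.

The sum of $\dim\ker P_F(\lambda)$ over all $u$ unstable eigenvalues is at most $\min(nh,nu)$. It is even if no mode is real. So the signatures for which a given filter is exact form a set of dimension at most
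$$\min(nh-\kappa_\star,nu)-u=nu-\max(d_\star,u).$$
By Lemma A.5, the signatures with an exact filter in $\overline{\mathcal F}$ form a null set. The threshold is attained by Theorem 3.1 if $h\le u$, and by the Cayley–Hamilton filters if $h>u$.

For part 2, the matrix $PA_\star P^{-1}$ has the pair $(H,\Lambda_\star)$ with $H=PH_\star$, where $(H_\star,\Lambda_\star)$ is the pair of $A_\star$. Exactness means $FH=H\Lambda_\star$. If this equation has an injective solution, then $F$ is similar to a block triangular matrix. Its diagonal consists of $\Lambda_\star$, some real scalars, and some $2\times2$ blocks with nonreal spectrum.

These blocks contribute at most $c_\star$, $g_{\mathbb R}$ and $2g_{\mathbb C}$, respectively, to the dimension of $\{H:FH=H\Lambda_\star\}$. That dimension is thus at most $c_\star+\gamma$. By Lemma A.5, almost no injective $H$ has an exact filter in $\overline{\mathcal F}$. The claim follows, since $P\mapsto PH_\star$ is a surjective linear map.

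To attain $d_\circ$, choose a block diagonal matrix $\Gamma$ of size $n-u$ whose blocks realize the maximum $\gamma$. After one of finitely many coordinate permutations, the top $u\times u$ block $H_1$ of $H$ is invertible. Write $H_2$ for the remaining rows, and put $\Lambda'=H_1\Lambda_\star H_1^{-1}$ and $G=H_2H_1^{-1}$. Then
$$F=\begin{bmatrix}\Lambda'&0\\ G\Lambda'-\Gamma G&\Gamma\end{bmatrix}$$
is exact. The matrix $\Lambda'$ ranges over a set of dimension $u^2-c_\star$. For each $\Lambda'$, the lower left block ranges over a linear space of dimension $u(n-u)-\gamma$. These dimensions sum to $d_\circ$. $\blacksquare$

## 5 Discussion

The unstable modes are described by $pu$ numbers, and their current amplitudes by $u$ more. Our results say that a stable predictor must obtain all $(p+1)u$ numbers from its parameters and its context together. The parity correction arises when an exactly tight count makes a certain determinant an odd function of the state. That determinant vanishes on a hypersurface, near which the context determines the next token too poorly for the mean square error to stay bounded.

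The closest work since ZMP is that of Ran-Milo, Assos and Hazan (2026). For noiseless input-driven systems with bounded outputs and instability complexity $k$, they give an online predictor with $\widetilde O(k)$ parameters. They also show that bounded linear combinations of fixed filters need $k$ filters. They apply the classical Cayley–Hamilton filter to the hard modes alone, as we do. Their lower bound does not cover nonlinear predictors, and their results do not give the exchange between context and parameters.

Park and Tu (2026) bound the cost of truncating the context when the model is known, including for unstable linear systems. Barański, Gutman and Śpiewak (2024) study noiseless dynamics on compact sets. They show that the dimension of the invariant measure is the threshold number of typical delay measurements needed for prediction. Formula (2.1) can be viewed as a counterpart with noise, unknown dynamics and no invariant measure. Cole et al. (2025) prove a lower bound for in-context learning of linear systems that is specific to single-layer linear transformers.

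Several questions remain. We have not quantified the rate of divergence below the threshold, or the size of the bounded risk above it. Our change-of-basis result covers only memoryless linear predictors, and our hidden-state result excludes a null set of nominal systems. Recurrent models with unbounded memory also fall outside Definition 1.1. It would be interesting to know when their state dimension can replace $ph$ in (2.1).

## A Auxiliary Lemmata

**Lemma A.1.** *Let $\Omega$ be a closed cube of signatures with parity correction $\kappa$, and suppose that $k+u>ph-\kappa$. Then*
$$\int_{|\zeta|\le1}(\alpha_D(s,U,\zeta)-1)_+^2\,d\zeta\to\infty\qquad(D\to\infty),$$
*uniformly over $s\in\Omega$ and subspaces $U\subset\mathbb T$ of dimension $k$.*

*Proof.* The constraints in (3.4) are strict, so $\alpha_D$ is lower semicontinuous. By Fatou's lemma, the integral is lower semicontinuous in $(s,U)$. It increases with $D$, and $(s,U)$ ranges over a compact set. It therefore suffices to prove that $\int_{|\zeta|\le1}\alpha_\infty^2=\infty$ for each fixed $(s,U)$. Suppose that this integral is finite. All derivatives below are restricted to $U\times\mathbb X$.

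We use two consequences of (3.3).

(i) If every $\zeta_i$ is nonzero, then $J_{2u}(\zeta)$ is injective. Indeed, by the confluent Vandermonde determinant, $J_{2u}x=0$ implies $\dot\lambda_iv_i\zeta_i=0$ and $v_ie_i+\dot v_i\zeta_i=0$. The first coordinate of the second equation gives $e_i=0$, and then $x=0$.

(ii) For all $l$, we have $j_{l+1}(\zeta)(\delta,e)=j_l(\Lambda\zeta)(\delta,e')$, where $e_i'=\lambda_ie_i+\dot\lambda_i\zeta_i$.

Since $\alpha_\infty<\infty$ almost everywhere on the ball, $\ker J_h\subset\ker j_h$ almost everywhere there. So $J_h$ and $J_{h+1}$ have the same rank over the field of rational functions in the real coordinates of $\zeta$. Hence $j_h=N(\zeta)J_h$ for a rational matrix $N$.

By (ii), $j_{h+l}$ equals $N(\Lambda^l\zeta)$ applied to the stack of $j_l,\dots,j_{l+h-1}$. Induction gives $J_{2u}=LJ_h$, where the entries of $L$ are polynomials in the entries of finitely many $N(\Lambda^l\zeta)$.

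By (i), $J_h$ is then generically injective, so $k+u\le ph$. This is already a contradiction unless $\kappa=1$ and $k+u=ph$.

In that remaining case, $J_h$ is square, $u$ is even and $k$ is odd. In each $j_l$, the $k$ columns belonging to $U$ are linear in $\zeta$, and the other columns are constant. Hence $\det J_h$ is an odd polynomial, and $N=j_hJ_h^{-1}$ is homogeneous of degree zero. Also $\alpha_\infty=\|N\|$ almost everywhere. Thus $N$ is locally square integrable on all of $\mathbb X$.

Write a nonzero entry of $N$ as $a/b$ with $a,b$ coprime. Their common zeros have codimension at least two. If the real zeros of $b$ had codimension one, they would contain a piece of smooth hypersurface on which $a\ne0$. Near it, $|a/b|$ would be at least a constant over the distance to the hypersurface. This is not square integrable.

Consequently, the denominators in $L$ vanish only in codimension at least two. The sets $\{\zeta_i=0\}$ also have codimension two, since every mode is complex. The complement of all these algebraic sets is connected and dense. On it, $LJ_h$ is injective, so $\det J_h$ is nonzero and has constant sign. This is impossible for an odd polynomial. $\blacksquare$

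**Lemma A.2.** *Let $\vartheta_{\tau,S}:G_{\tau,S}\to\mathsf M$ be a definable family, with $G_{\tau,S}\subset\Omega$ and $\dim\mathsf M\le d$. For all $D,\eta>0$ there is a constant $K$ with the following property. If $\operatorname{vol}G_{\tau,S}>K/\rho$, then there exist a point $s_0\in G_{\tau,S}$, a subspace $U$ of dimension $(pu-d)_+$, and a measurable map $s(\cdot)$ from $\{\delta\in U:|\delta|\le2D\}$ to $G_{\tau,S}$, such that*
$$\vartheta_{\tau,S}(s(\delta))=\vartheta_{\tau,S}(s_0),\qquad|S(s(\delta)-s_0)-\delta|\le\eta .$$

*Proof.* We first recall why, in a definable family of subsets of $\Omega$, a set containing no cube of side $r$ has volume $O(r)$. For each coordinate in turn, retain only the points whose forward segment of length $r$ in that direction lies in the current set. The sets obtained form definable families, with $r$ as an additional parameter. By (O2) on lines and Fubini's theorem, each step removes volume $O(r)$, uniformly over the family. If the original set contains no cube of side $r$, nothing remains at the end.

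Put $\eta'=\min(1/2,\eta/(4D))$. Take a finite $\eta'$-net, in operator norm, of the orthogonal projectors on $\mathbb T$. For each $\Pi_0$ in the net, consider the points $s$ near which $\vartheta_{\tau,S}$ is defined and $C^1$, and at which the projector onto $S\ker\mathrm d\vartheta_{\tau,S}(s)$ is within $\eta'$ of $\Pi_0$.

These sets form finitely many definable families. By (O1), they cover $G_{\tau,S}$ up to a null set. If $K$ is large enough, one of them therefore contains a cube of side $6D/\rho$. Let $s_0$ be its center.

On $|w|<3D$, let $\Pi(w)$ be the projector onto the kernel of the derivative of $w\mapsto\vartheta_{\tau,S}(s_0+S^{-1}w)$. It is within $\eta'<1$ of $\Pi_0$. It therefore has the same rank as $\Pi_0$, and is continuous. This rank is at least $pu-d$, because $\dim\mathsf M\le d$. Choose $U\subset\operatorname{range}\Pi_0$ of dimension $(pu-d)_+$.

For $\delta\in U$ with $|\delta|\le2D$, Peano's theorem gives a solution of $\dot w=\Pi(w)\delta$ with $w(0)=0$. Its speed is at most $2D$, so it exists on $[0,1]$. The selected parameter is constant along it, and $|w(1)-\delta|\le2D\eta'\le\eta/2$.

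Finally, round each $\delta$ measurably to a finite $\eta/2$-net of this ball in $U$. Let $s(\delta)=s_0+S^{-1}w(1)$, using the solution for the rounded value. $\blacksquare$

For the next lemma, choose distinct eigenvalues $\mu_j$ of $\Lambda$ with nonnegative imaginary part. Attach to each a matrix $B_j\in\mathbb K_j^{p\times k_j}$, where $\mathbb K_j=\mathbb R$ if $\mu_j$ is real and $\mathbb K_j=\mathbb C$ otherwise. Consider the real linear map
$$(\xi,(a_j)_j)\longmapsto\Big(H\Lambda^l\xi+\operatorname{Re}\sum_j\mu_j^lB_ja_j\Big)_{l=0}^{h},\qquad \xi\in\mathbb R^u,\ a_j\in\mathbb K_j^{k_j}.\tag{A.1}$$
If its context part is injective, we call these data a *padding* of $(H,\Lambda)$ of size $m=\sum_jk_j\dim_{\mathbb R}\mathbb K_j$.

**Lemma A.3.** *For given $p,u,h,m$, there is a semialgebraic set of filters of dimension at most $pu-m$ that contains an exact filter for every pair with a padding of size $m$.*

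*Proof.* There are finitely many shapes $(\mathbb K_j,k_j)_j$, so fix one. Injectivity is the nonvanishing of a Gram determinant. For each $B=(B_j)$, this is a real polynomial of bounded degree in $(H,\Lambda,\mu)$. Finitely many of these polynomials span all the others. Finitely many choices of $B$ therefore suffice, and we fix one.

Define $F$ as the last block of (A.1) times the pseudoinverse of its context part. This filter is exact and depends only on the range of (A.1). It is a continuous semialgebraic function of $(H,\Lambda,\mu)$ on the set where the padding conditions hold.

Suppose that $\Lambda$ has simple spectrum. Let $v_i$ be the image under $H$ of an eigenvector for $\lambda_i$. Let $L_i$ be the span of the vectors attached to $\lambda_i$, possibly zero. Injectivity implies that these vectors are independent and that $v_i\notin L_i$.

The range of (A.1) is determined by the $\lambda_i$ and by the lines spanned by $v_i$ in $\mathbb K_i^p/L_i$. These data have real dimension
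$$\sum_i\big(1+(p-\dim_{\mathbb K_i} L_i-1)\big)\dim_{\mathbb R}\mathbb K_i=pu-m.$$
So the corresponding filters form a semialgebraic set of at most this dimension.

Triples with simple spectrum are dense. To see this, take a real Schur form, keep one diagonal block for each $\mu_j$, and shift the other diagonal blocks by small generic multiples of the identity. By continuity, all remaining filters lie in the closure of the set just found. Taking the closure preserves semialgebraic dimension. $\blacksquare$

The predictor in the next lemma is a constrained version of Prony's classical method.

**Lemma A.4.** *Let $h>u$, $0\le d\le u$ and $1\le K<\infty$. There is a semialgebraic class with $d$ parameters that is stable at every system having a pair with the following properties:*

- *the characteristic polynomial of $\Lambda$ is a product $q_1q_2$ of real monic polynomials, with $\deg q_1=d$;*
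- *the coefficients of $q_2$ are bounded by $K$;*
- *$O_{h-u}$ is injective on $\ker q_2(\Lambda)$.*

*Proof.* The parameter is $q_1$. Polynomials act on sequences through the forward shift. Given a context $y_{0:h-1}$, minimize
$$\sum_{l=0}^{h-u-1}|(q_1q\,y)_l|^2$$
over real monic $q$ of degree $u-d$ with coefficients bounded by $K$. Let $\hat q$ be the minimizer of least norm. Predict the value of $y_h$ that would make $(q_1\hat q\,y)_{h-u}$ vanish. This rule is semialgebraic, and its error on the true window is $(q_1\hat q\,y)_{h-u}$.

If $y=O_{h+1}\xi+z$, then uniformly over the admissible $q$,
$$(q_1q\,y)_l=H\Lambda^lq_1(\Lambda)q(\Lambda)\xi+O(|z|).$$
The choice $q=q_2$ has residuals $O(|z|)$ by Cayley–Hamilton, so $\hat q$ does too. Hence $\beta=q_1(\Lambda)\hat q(\Lambda)\xi$ satisfies $O_{h-u}\beta=O(|z|)$.

Since $\beta\in\ker q_2(\Lambda)$, we obtain $\beta=O(|z|)$. The prediction error is $H\Lambda^{h-u}\beta+O(|z|)=O(|z|)$, with constants independent of $\xi$. Stability follows from (3.1) and (3.2). $\blacksquare$

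**Lemma A.5.** *Let $\mathcal I\subset\mathbb R^a\times\mathbb R^b$ be semialgebraic, and suppose that every fiber $\mathcal I_F$ has dimension at most $j$. For any $\mathcal F\subset\mathbb R^a$, Hausdorff dimension satisfies*
$$\dim_{\mathrm H}\bigcup_{F\in\mathcal F}\mathcal I_F\le\dim_{\mathrm H}\mathcal F+j.$$

*Proof.* Take a cylindrical $C^1$ cell decomposition of $\mathcal I$. Each cell is the image of $Q\times(0,1)^{j'}$ under a $C^1$ map preserving the first factor, where $Q\subset\mathbb R^a$ is a cell and $j'\le j$. Such a map is locally Lipschitz, so it does not increase Hausdorff dimension. The set $(\mathcal F\cap Q)\times(0,1)^{j'}$ has Hausdorff dimension at most $\dim_{\mathrm H}\mathcal F+j$. Projecting to $\mathbb R^b$ and taking the finite union over cells proves the claim. $\blacksquare$
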